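\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem-non}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sft}{\mathsf{t}}

\begin{document}

\title{On densities of solutions of the distributional Bellman equation}
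\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The return distributions of a policy in a finite Markov decision process solve a distributional Bellman equation. We study when these solutions have densities, assuming nothing about the rewards beyond solvability of the equation. For each $q\in[1,\infty]$ there is a critical discount factor $\gamma_q$, given by a R\'enyi entropy rate of the reward process. Below $\gamma_q$ some return distribution has no density in $L^q$. For almost every discount factor above $\gamma_q$ all of them have one, and for $q=\infty$ it is H\"older continuous. One exceptional null set serves all policies. Outside this set we also find the exact $L^q$ dimensions of the solution and, for bounded rewards, the exact rate of Bellman iteration in Kolmogorov distance.

The rewards may be dependent, heavy-tailed or singular continuous, and no separation or transversality condition is imposed. The proof uses the multivariate affine equation satisfied by a discounted sum and its derivatives in the discount factor, together with Bourgain's projection theorem.
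\end{abstract}

\noindent\textbf{Keywords:} distributional reinforcement learning; distributional Bellman equation; perpetuity; absolute continuity; R\'enyi entropy; joint spectral radius\\
\textbf{AMS subject classifications:} Primary: 60E05, 60H25, Secondary: 28A80, 90C40

\section{Introduction}

In reinforcement learning (RL) an agent is judged by its return, the discounted sum of the rewards it collects. Distributional RL \cite{BDM,BDR} works with the whole law of this random variable. Algorithms approximate its distribution function, estimate its quantiles or fit a density to it, and their analysis depends on how regular the law is.

We write $\sP(\mathcal X)$ for the probability measures on $\mathcal X$. Let $\cS$ and $\cA$ be finite sets of states and actions. A \emph{Markov decision process} (MDP) assigns to each pair $(s,a)$ a joint law $\rho_{(s,a)}\in\sP(\cS\times\bR)$ of the next state and the reward. A stationary \emph{policy} assigns to each state a law $\pi_s\in\sP(\cA)$ of the action. Together they generate a process $(S^{(t)},A^{(t)},R^{(t)})_{t\ge0}$, whose law when started in $(s,a)$ we denote by $\bP^\pi_{(s,a)}$. For a discount factor $\gamma\in(0,1)$ the return is
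\[
G=\sum_{t=0}^\infty\gamma^tR^{(t)}.
\]
Its laws $\eta^\pi_{(s,a)}=\bP^\pi_{(s,a)}[G\in\cdot\,]$ satisfy the \emph{distributional Bellman equation}
\begin{equation}\label{eq:dbe}
\eta^\pi_{(s,a)}(B)=\int\sum_{a'\in\cA}\pi_{s'}(a')\,\eta^\pi_{(s',a')}\Big(\frac{B-r}{\gamma}\Big)\,d\rho_{(s,a)}(s',r).
\end{equation}

Gerstenberg, Neininger and Spiegel \cite{GNS} proved that \eqref{eq:dbe} is solvable if and only if the return converges almost surely from every initial pair. This happens exactly when the reward has a finite logarithmic moment at every recurrent pair, and the solution is then unique. They also showed how tail properties pass from rewards to returns.

The next basic question is whether the solution has a density. Regularity of this kind underlies the error bounds in Kolmogorov distance and the density approximations of \cite{GNS2}, where a sufficient criterion is given. It also underlies the statistical theory of quantile methods in \cite{CPZ}, where it is inherited from densities of the rewards. But the rewards of many MDPs have no density, and then any smoothness has to be created by the discounted summation.

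We show that the answer is governed by the atoms of the reward process alone. Let
\[
\gamma^\pi_\infty=\lim_{n\to\infty}\Big(\max_{(s,a)}\ \sup_{w\in\bR^n}\bP^\pi_{(s,a)}\big[(R^{(0)},\dots,R^{(n-1)})=w\big]\Big)^{1/n}
\]
be the rate of decay of the probability of the most likely reward sequence.

\begin{theorem}\label{thm:rl}
For every MDP there is a Lebesgue null set $\cN\subset(0,1)$ such that the following holds for every policy $\pi$ for which \eqref{eq:dbe} is solvable.
\begin{itemize}
\item[(i)] If $\gamma<\gamma^\pi_\infty$, then some $\eta^\pi_{(s,a)}$ has no bounded density.
\item[(ii)] If $\gamma>\gamma^\pi_\infty$ and $\gamma\notin\cN$, then every $\eta^\pi_{(s,a)}$ has a bounded, H\"older continuous density.
\end{itemize}
\end{theorem}

This is part of Theorem~\ref{thm:main} in Section~\ref{sec:results}. That theorem also gives the critical discount factors for absolute continuity and for densities in $L^q$, and the exact degree of singularity below them. Earlier work is discussed in Remarks~\ref{rem:earlier} and~\ref{rem:method}. The proofs are in Section~\ref{sec:proofs}.

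\subsection{Simplified notations}

As in \cite{GNS}, we merge the MDP and the policy. Let $(p_{ij})$ be a transition matrix on $[d]=\{1,\dots,d\}$ and let $\mu_{ij}\in\sP(\bR)$ for all $i,j\in[d]$. Under $\bP_i$ let $(I_t)_{t\ge0}$ be the Markov chain started in $i$. Given the chain, the rewards $R^{(t)}$ are independent with laws $\mu_{I_tI_{t+1}}$. The distributional Bellman operator $\cT$ on $\sP(\bR)^d$ is
\[
\cT_i(\eta)(B)=\sum_{j=1}^dp_{ij}\int\eta_j\Big(\frac{B-r}{\gamma}\Big)\,d\mu_{ij}(r).
\]
By \cite[Theorem~2]{GNS}, $\cT$ has a fixed point if and only if
\begin{equation}\label{eq:log}
\bE_i\big[\log^+|R^{(0)}|\big]<\infty\quad\text{for every recurrent state }i,
\end{equation}
and then the only fixed point is $\eta_i=\bP_i[G\in\cdot\,]$.

Equation \eqref{eq:dbe} is the case $i=(s,a)$, $j=(s',a')$, where $\mu_{ij}$ is the law of the reward under $\rho_{(s,a)}$ given the next state $s'$. Here the laws $\mu_{ij}$ depend on the MDP only, and the policy enters through $(p_{ij})$.

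\section{Results}\label{sec:results}

For $w\in\bR^n$ let
\[
P_{i,n}(w)=\bP_i\big[(R^{(0)},\dots,R^{(n-1)})=w\big].
\]
This function vanishes outside a countable set, and $\|P_{i,n}\|_q$ denotes its $\ell^q$ norm. For $q\in(1,\infty]$ let $q'$ be the conjugate exponent. Given the first $n$ rewards, the law of the later ones is a mixture of their laws under the $\bP_j$. Hence $\max_i\|P_{i,n}\|_q$ is submultiplicative in $n$, and we define the \emph{critical discount factors}
\begin{equation}\label{eq:critical}
\gamma_q=\lim_{n\to\infty}\max_i\|P_{i,n}\|_q^{q'/n}=\inf_{n}\max_i\|P_{i,n}\|_q^{q'/n},\qquad\gamma_1=\inf_{q>1}\gamma_q.
\end{equation}

Let $H_{i,n}$ be the Shannon entropy of the first $n$ rewards under $\bP_i$, taken to be infinite if their law is not purely atomic. The number $\|P_{i,n}\|_q^{q'}$ is the power mean of order $q-1$ of the random variable $P_{i,n}(R^{(0)},\dots,R^{(n-1)})$. It is nondecreasing in $q$ and tends to $e^{-H_{i,n}}$ as $q\downarrow1$. So $\gamma_q$ is nondecreasing in $q$, and exchanging the infima in \eqref{eq:critical} gives
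\begin{equation}\label{eq:entropy}
\gamma_1=e^{-h},\qquad h=\sup_n\frac1n\min_iH_{i,n}.
\end{equation}

For $q\in(1,\infty]$ the \emph{$L^q$ dimension} of the fixed point is
\[
\dim_q\eta=\lim_{r\downarrow0}\frac{q'\log Z_q(r)}{\log r},\qquad Z_q(r)=\max_i\Big\|\big(\eta_i([kr,kr+r))\big)_{k\in\bZ}\Big\|_q,
\]
if the limit exists. Thus $\dim_\infty\eta$ is the supremum of the common H\"older exponents of the distribution functions.

\begin{theorem}\label{thm:main}
For every family $(\mu_{ij})$ there is a Lebesgue null set $\cN\subset(0,1)$ such that the following holds for all transition matrices satisfying \eqref{eq:log} and all $q\in[1,\infty]$.
\begin{itemize}
\item[(i)] If $\gamma<\gamma_q$, then some $\eta_i$ has no density in $L^q$.
\item[(ii)] If $\gamma>\gamma_q$ and $\gamma\notin\cN$, then every $\eta_i$ has a density in $L^q$. For $q=\infty$ the densities are H\"older continuous.
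\item[(iii)] If $q>1$ and $\gamma\notin\cN$, then $\dim_q\eta=\min\{1,\log\gamma_q/\log\gamma\}$.
\item[(iv)] If $k\ge1$, $\gamma^{K_*k}>\gamma_\infty$ and $\gamma\notin\cN$, then the densities are $k$ times continuously differentiable. Here $K_*$ is an absolute constant.
\end{itemize}
\end{theorem}

Up to a null set there are therefore three phases. Below $\gamma_1$ some return distribution has a singular part. Between $\gamma_1$ and $\gamma_\infty$ all have densities, but not all of these are bounded. Above $\gamma_\infty$ all densities are H\"older continuous. Transient states, which play no role in \eqref{eq:log}, do count for $\gamma_\infty$.

\begin{remark}\label{rem:earlier}
If $d=1$ and the reward takes finitely many values, then $\eta$ is a self-similar measure, and for two values it is a Bernoulli convolution. This case has a long history. The transversality method of Solomyak \cite{Sol} and Peres and Solomyak \cite{PS} gives sharp thresholds for $q\le2$ on suitable intervals of parameters. Building on Hochman \cite{Hoch} and on \cite{Sh14,SS}, Shmerkin \cite{Sh19} obtained (iii), and (ii) for $q<\infty$, in the self-similar case. His exceptional set has Hausdorff dimension zero, which is stronger than what we prove. For fair signs he obtains continuity when $\gamma>2^{-1/2}$, that is, when $\gamma^2>\gamma_\infty$. The recent preprints \cite{KK,Rat,Alg} treat Bernoulli convolutions with explicit algebraic parameters. For finitely many dependent digits, see \cite{JR} on dimension under exponential separation and \cite{BSSS} on absolute continuity under transversality. Part (i) is a standard counting argument, compare \cite{PS}.

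The contribution of Theorem~\ref{thm:main} is to give the thresholds for the general equation and for all $q$, including the endpoint $q=\infty$. For general reward laws the possible values of the partial sums need not be separated at any scale, and transversality can fail on every interval of discount factors.
\end{remark}

\begin{remark}
The set $\cN$ cannot be omitted. For fair signs and $1/\gamma$ equal to the golden ratio the return is singular \cite{Erd}, although $\gamma>\gamma_\infty=1/2$. Our proof does not decide whether a given number such as $0.99$ lies in $\cN$. It says nothing about densities at $\gamma=\gamma_q$, and it does not give the best H\"older exponent of the density.
\end{remark}

\begin{example}
The number $\gamma_\infty$ is the joint spectral radius of the matrices $(p_{ij}\mu_{ij}(\{r\}))_{ij}$, $r\in\bR$. Suppose that each $\mu_{ij}$ is a point mass at $r_{ij}$, with $r_{ij}\ne r_{ik}$ for $j\neq k$. Then $\gamma_q^{q-1}$ is the spectral radius of $(p_{ij}^q)$ for $1<q<\infty$, and $\gamma_\infty$ is the largest geometric mean of the transition probabilities along a cycle.
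\end{example}

\begin{example}[Exploration]
Consider a deterministic MDP with two actions, which in each state earn different rewards. Let the policy deviate from a preferred action with probability $\eps\le1/2$. Then $\gamma_1=\eps^\eps(1-\eps)^{1-\eps}$ and $\gamma_\infty=1-\eps$. For $\eps=0.05$ these are about $0.82$ and $0.95$. For fixed $\gamma\notin\cN$ the returns have H\"older continuous densities for every $\eps>1-\gamma$, and this fails for every $\eps<1-\gamma$.
\end{example}

\begin{example}[General rewards]
For $d=1$, $\gamma_\infty$ is the mass of the largest atom of the reward. For the heavy-tailed law $\bP[R=k]=k^{-1-\alpha}/\zeta(1+\alpha)$, $k\ge1$, the threshold is thus $1/\zeta(1+\alpha)$. For any $d$, if no $\mu_{ij}$ has an atom, then $\gamma_\infty=0$. The returns then have $C^\infty$ densities for almost every $\gamma\in(0,1)$, however singular the rewards are.
\end{example}

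The iterates of $\cT$ converge weakly to $\eta$, see \cite{GNS}. Theorem~\ref{thm:main} identifies their speed in the Kolmogorov distance $d_K$.

\begin{corollary}
Suppose that all rewards lie in $[-B,B]$, that $\gamma_\infty<1$ and that $\gamma\notin\cN$. If $\eta^0$ has compactly supported components, then
\[
\limsup_{n\to\infty}\ \max_i d_K\big(\cT_i^{\circ n}(\eta^0),\eta_i\big)^{1/n}\le\max\{\gamma,\gamma_\infty\}.
\]
If all $\eta^0_j$ are the point mass at some $x_0>B/(1-\gamma)$, the limit exists and equality holds.
\end{corollary}

\begin{proof}
Using the same first $n$ rewards couples the two laws at distance at most $C\gamma^n$. So their Kolmogorov distance is $O(Z_\infty(\gamma^n))$, and (iii) gives the upper bound. For the lower bound, the $\eta_i$ have no atoms by (iii), while some $\cT^{\circ n}_i(\eta^0)$ has an atom of mass at least $\gamma_\infty^n$. Moreover the two means differ by at least $\gamma^n(x_0-B/(1-\gamma))$, and all the laws are supported in one compact interval.
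\end{proof}

\subsection{Connection to random power series}

Theorem~\ref{thm:main} is deduced from an estimate for sums of independent blocks. We identify $w\in\bR^M$ with the polynomial $w(\gamma)=\sum_{t<M}w_t\gamma^t$. Fix a smooth probability density $\phi$ that is positive on $(-1,1)$ and zero elsewhere, and let $\psi=\phi'$. For such kernels we write $\psi_r(x)=r^{-1}\psi(x/r)$. Convolution with $\psi_r$ measures oscillation at scale $r$.

\begin{theorem}\label{thm:core}
For every $\omega\in(0,1]$ there is $\kappa(\omega)\in(0,1]$ with the following property. Let $M\ge1$ and $J=[\gamma_-,\gamma_+]\subset(0,1)$. Let $\nu\in\sP(\bR^M)$ have compact support and only atoms of mass less than $\gamma_-^{(1+\omega)M}$. For measures $\nu_0,\dots,\nu_{n-1}\le\nu$ put
\[
g_n(\gamma,x)=\int\psi_{\gamma^{Mn}}\Big(x-\sum_{k<n}\gamma^{Mk}w_k(\gamma)\Big)\,d\nu_0(w_0)\cdots d\nu_{n-1}(w_{n-1}).
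\]
Then there are sets $\Lambda\subset J$, of measure arbitrarily close to that of $J$, such that for all large $n$ and all choices of $\nu_0,\dots,\nu_{n-1}$
\[
\int_\Lambda\|g_n(\gamma,\cdot)\|_\infty\,d\gamma\le\gamma_+^{\kappa(\omega)Mn}.
\]
\end{theorem}

It is essential that $\kappa(\omega)$ does not depend on $M$ or $\nu$. Removing the Markov dependence, the large rewards and the dependence on the policy will cost a factor per block that is only polynomial in $M$.

\begin{remark}\label{rem:method}
In \cite{GNS} the Bellman equation is lifted to a multivariate affine equation by coupling the initial states. Here the lift consists of a discounted sum and its derivatives in $\gamma$, see \eqref{eq:affine}. For two digits and one derivative this self-affine system appears in \cite{Sh06}. We show that if one more derivative adds any dimension, then the previous one already contributes a full dimension. This replaces transversality, separation and the inverse theorems of \cite{Hoch,Sh19}.

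The compactness argument in Step~3 of Proposition~\ref{prop:jets} is familiar from \cite{Hoch}. Averaging over a parameter is used to control all slices of a self-similar set, in a different way, by Austin \cite{Aus}. Excluding parameters scale by scale is in the spirit of Moreira and Yoccoz \cite{MY}. The one deep result that we use is Bourgain's projection theorem.
\end{remark}

\section{Proofs}\label{sec:proofs}

In Sections~\ref{sec:conc} and~\ref{sec:core}, $\omega,M,J,\nu$ are as in Theorem~\ref{thm:core}. Let the \emph{digits} $W_0,W_1,\dots$ be independent with law $\nu$, and put
\[
S_n=S_n(\gamma)=\sum_{k<n}\gamma^{Mk}W_k(\gamma),\qquad\delta_n=\delta_n(\gamma)=\gamma^{Mn},\qquad\bar\delta_n=\gamma_+^{Mn}.
\]
A tilde marks an independent copy, so $S_{m+n}=S_m+\delta_m\tilde S_n$. Each derivative of $S_n$ in $\gamma$ is bounded near $J$, uniformly in $n$. We write $|\cdot|$ for the maximum norm of a vector and the Lebesgue measure of a set. Constants $C$ never depend on $n$ or on the measures $\nu_k$.

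A \emph{window} is an interval with centre $\gamma_0\in J$ and radius $\ell=c\,\delta_n(\gamma_0)^a$, for fixed $a,c>0$. On a window, $\delta_k(\gamma)=\delta_k(\gamma_0)(1+O(n\ell))$ for $k\le3n$. For given $n$ the radii are bounded below. So any measurable $\Lambda\subset J$ is covered by finitely many windows centred in $\Lambda$, and a minimal such cover contains no point more than twice. Hence, for large $n$,
\begin{equation}\label{eq:window}
\text{if $F\ge0$ has mean at most $B$ on each window centred in $\Lambda$, then }\int_\Lambda F\,d\gamma\le2B.
\end{equation}

\subsection{Concentration bounds: Derivatives in the discount factor}\label{sec:conc}

\begin{proposition}\label{prop:jets}
For almost every $\gamma\in J$, every $\eps>0$ and all large $n$,
\begin{equation}\label{eq:frostman}
\sup_x\bP[|S_n-x|\le\delta_n]\le\delta_n^{1-\eps},\qquad\sup_{x,b}\bP[|S_n-x|\le\delta_n,\ |S_n'-b|\le\delta_n]\le\delta_n^{1+\omega-\eps}.
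\end{equation}
\end{proposition}

\begin{proof}
We write $\lessapprox$ for an inequality up to a factor $Cn^C$. Let $X_n^l=(S_n,S_n',\dots,S_n^{(l-1)})^T\in\bR^l$. By the Leibniz rule,
\begin{equation}\label{eq:affine}
X^l_{m+n}=X^l_m+\mathbf A^m\tilde X^l_n,\qquad\mathbf A^m=\delta_mU_m,
\end{equation}
where $U_m$ is deterministic and lower triangular with ones on the diagonal, and $\|U_m^{\pm1}\|\le C(m+1)^l$. In particular $U_m\be=\be$ for the last unit vector $\be$.

Fix an integer $q\ge3$. For a random vector $X$ in $\bR^l$ with independent copies $X_1,\dots,X_q$, let $\cE(X,r)$ be the probability that $\{X_1,\dots,X_q\}$ has diameter at most $r$. Up to constants, $\cE(X,r)$ equals the sum of $\bP[X\in Q]^q$ over a grid of cubes $Q$ of side $r$. It follows that $\cE(X,Kr)\le CK^{lq}\cE(X,r)$ for $K\ge1$, and that $f(y)=\bP[|X-y|\le2r]$ satisfies $\|f\|_q^q\le Cr^l\cE(X,r)$. For fixed vectors $z_j$, Fubini's theorem and H\"older's inequality give
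\begin{equation}\label{eq:shift}
\bP\big[\operatorname{diam}\{z_j+X_j\}_{j\le q}\le r\big]\le r^{-l}\int\prod_{j=1}^qf(y-z_j)\,dy\le C\,\cE(X,r).
\end{equation}
Put $e_l(n)=\cE(X^l_n,\delta_n)$, $e_0(n)=1$, and
\[
\tau_l(\gamma)=\liminf_{n\to\infty}\frac{\log e_l(n)}{\log\delta_n}.
\]
Then $0=\tau_0\le\tau_1\le\cdots$, and $\tau_l\le l(q-1)$ because $X^l_n$ is bounded. Since $e_l(n+1)\lessapprox e_l(n)$, the lower limit may be taken along even $n$.

\emph{Step 1: a doubling inequality.} Let $l\ge1$, $\gamma_0\in J$, $\delta=\delta_n(\gamma_0)$ and $m\le n$. We claim that
\begin{equation}\label{eq:doubling}
\int_{-1}^1e_l(2n)\big|_{\gamma=\gamma_0+\delta u}\,du\lessapprox e_{l+1}(m)\,e_l(n-m)\,e_l(n)+\delta_m^{-1}e_l(n)^{2-\vartheta}\big(\delta^{q-1}e_{l-1}(n)\big)^\vartheta,
\end{equation}
where $\vartheta=2/q^2$. Here and in the rest of this step, quantities without a stated argument are evaluated at $\gamma_0$. By Taylor's formula and \eqref{eq:affine},
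\[
X^l_{2n}(\gamma_0+\delta u)=X^l_n+\delta u\,(X_n^l)'+\delta U_n\tilde X^l_n+O(n^{l+1}\delta^2).
\]
Suppose that $q$ independent copies of the left side have diameter at most $\delta_{2n}(\gamma_0+\delta u)$. Then the copies of $X_n^l$ have diameter at most $Cn^C\delta$. Call this last event $\Omega$, and note that $\bP[\Omega]\lessapprox e_l(n)$.

The first $l-1$ coordinates of $(X^l_n)'$ are coordinates of $X^l_n$. So on $\Omega$ their contributions to the different copies agree up to $Cn^C\delta^2$. Let $b_j$ and $z_j$ be the $j$-th copies of $S_n^{(l)}$ and $\delta^{-1}U_n^{-1}X^l_n$. Multiplying by $\delta^{-1}U_n^{-1}$ we obtain
\begin{equation}\label{eq:second}
\operatorname{diam}\{z_j+ub_j\be+\tilde X^l_{n,j}\}_{j\le q}\le r,\qquad r=Cn^C\delta.
\end{equation}

First consider the case $\operatorname{diam}\{b_j\}\le\delta_m$. On $\Omega$ the copies of $X_n^{l+1}$, and hence of $X_m^{l+1}$, then have diameter $\lessapprox\delta_m$. The latter event has probability $\lessapprox e_{l+1}(m)$. Given the first $m$ digits of each copy, $\Omega$ has probability $\lessapprox e_l(n-m)$ by \eqref{eq:affine} and \eqref{eq:shift}. Given the first $n$ digits, \eqref{eq:second} has probability $\lessapprox e_l(n)$. This gives the first term of \eqref{eq:doubling}.

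In the other case, condition on the first $n$ digits and say $|b_1-b_2|>\delta_m$. Let
\[
f(y)=\bP[|X^l_n-y|\le2r],\qquad f_j(y,u)=f(y-z_j-ub_j\be),
\]
and let $\bar f$ be the integral of $f$ over its last coordinate. Then
\[
\|f\|_q^q\lessapprox\delta^le_l(n),\qquad\|\bar f\|_q^q\lessapprox\delta^{q+l-1}e_{l-1}(n).
\]
Translate $y$ so that $f_2$ becomes $f(y)$, and integrate over $u$ first. As $f$ has bounded support, H\"older's inequality yields
\[
\iint f_1f_2^{q-1}\,dy\,du\le C\delta_m^{-1}\|\bar f\|_q\|f\|_q^{q-1}.
\]
The same holds with $f_1$ and $f_2$ exchanged, and $2(f_1f_2)^{q/2}\le f_1f_2^{q-1}+f_1^{q-1}f_2$. Apply H\"older's inequality with $f_1f_2\in L^{q/2}$ and the other factors in $L^q$:
\[
r^{-l}\iint\prod_jf_j\,dy\,du\le Cr^{-l}\|f\|_q^q\Big(\frac{\|\bar f\|_q}{\delta_m\|f\|_q}\Big)^{2/q}\lessapprox\delta_m^{-1}e_l(n)^{1-\vartheta}\big(\delta^{q-1}e_{l-1}(n)\big)^\vartheta.
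\]
By \eqref{eq:shift} this bounds the integral over $u$ of the conditional probability of \eqref{eq:second}. Multiplying by $\bP[\Omega]$ gives the second term.

\emph{Step 2: for almost every $\gamma$ and all $l\ge1$,}
\begin{equation}\label{eq:alternative}
\tau_{l+1}>\tau_l\quad\Longrightarrow\quad\tau_l\ge\tau_{l-1}+q-1.
\end{equation}
Otherwise there are $l$ and $\xi\in(0,1)$ such that $\tau_l+\xi\le\min\{\tau_{l+1},\tau_{l-1}+q-1\}$ on a set of positive measure. Let $\eps=\vartheta\xi^2/20$. There are numbers $t,n_0$ and a subset $\Lambda$ of positive measure on which $t\le\tau_l\le t+\eps$ and $e_j(n)\le\delta_n^{\tau_j-\eps}$ for $n\ge n_0$ and $|j-l|\le1$.

Take $m=\lfloor\vartheta\xi n/2\rfloor$. For $\gamma_0\in\Lambda$ and large $n$, the right side of \eqref{eq:doubling} is at most
\[
\delta^{2t-2\eps}\big(\delta_m^\xi+\delta_m^{-1}\delta^{\vartheta\xi}\big)\le C\delta^{2t+8\eps}.
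\]
By \eqref{eq:window}, $\sum_n\int_\Lambda\delta_{2n}^{-t-3\eps}e_l(2n)\,d\gamma<\infty$. Hence $\tau_l\ge t+3\eps$ almost everywhere on $\Lambda$, a contradiction.

\emph{Step 3: for each $\gamma\in J$ there is $l$ with $\tau_l\ge(1+\omega)(q-1)$.} Let $\theta=\gamma_-^{(1+\omega)M}$. By compactness of the support of $\nu$, there is $\eps_0>0$ such that every set of diameter at most $\eps_0$ has $\nu$-measure at most $\theta$. Consider the power series
\[
\sum_{k\ge0}z^{Mk}\big(w_k(z)-\tilde w_k(z)\big),\qquad w_k,\tilde w_k\in\operatorname{supp}\nu\cup\{0\},\quad|w_0-\tilde w_0|\ge\eps_0.
\]
They form a compact family of nonzero analytic functions on the unit disc. So there are $l$ and $c>0$ such that each of them has a derivative of order less than $l$ with modulus at least $c$ at $\gamma$.

Choose a ball $B_0\subset\bR^l$ so small that all the sets $\mathbf A^nB_0$ have diameter less than $c$. The event $X^l_n\in y+\mathbf A^nB_0$ then confines $W_0$ to a set of diameter at most $\eps_0$. Given $W_0$, it is an event of the same form with $n-1$ in place of $n$. By induction its probability is at most $\theta^n$. A ball of radius $\delta_n$ is covered by $Cn^C$ translates of $\mathbf A^nB_0$. Therefore $e_l(n)\lessapprox\theta^{n(q-1)}\le\delta_n^{(1+\omega)(q-1)}$.

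\emph{Step 4: conclusion.} Let $\gamma$ satisfy \eqref{eq:alternative} and take the least $l$ as in Step~3. Then $l\ge2$ and $\tau_l>\tau_{l-1}$. Applying \eqref{eq:alternative} to $l-1,l-2,\dots,1$ gives $\tau_j\ge j(q-1)$ for $j<l$. Since $\omega\le1$, we get $\tau_1\ge q-1$ and $\tau_2\ge(1+\omega)(q-1)$. Finally $\sup_y\bP[|X^j_n-y|\le\delta_n]^q\le Ce_j(n)$, and $q$ can be taken arbitrarily large.
\end{proof}

Put $\sigma=\omega/12$. Call a measurable set $\Lambda\subset J$ \emph{regular} if for every $\eps>0$ there is $C$ such that
\begin{align}
\bP[|S_n-x|\le\delta_n,\ |S_n'-b|\le r]&\le C\delta_n^{1-\eps}r^\sigma,\label{eq:R1}\\
\bP[|S_n-x|\le r\delta_n]&\le C\delta_n^{1-\eps}r^\sigma\label{eq:R2}
\end{align}
for all $\gamma\in\Lambda$, $n\ge1$, $x,b\in\bR$ and $r\in[\delta_n,1]$.

\begin{proposition}\label{prop:regular}
There are regular sets of measure arbitrarily close to $|J|$.
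\end{proposition}

\begin{proof}
We first show that for almost every $\gamma$ and all large $n$,
\begin{equation}\label{eq:fine}
\sup_x\bP[|S_n-x|\le\delta_n^7]\le2\delta_n^{1+\omega/2}.
\end{equation}
Let $D=S_n-\tilde S_n$ and $v_n(\gamma)=\bP[|D|\le2\delta_n^7,\ |D'|>\delta_n]$. Take a window of radius $c\delta$, where $\delta=\delta_n(\gamma_0)$ and $c$ is small. If the event occurs at one of its points, then $|D'|\ge\delta/4$ on the whole window, because $D''$ is bounded. So the event occurs on a set of length at most $C\delta^6$, and $v_n$ has mean at most $C\delta^5$ on the window.

By \eqref{eq:window}, $\sum_n\int_J\delta_n^{-4}v_n\,d\gamma<\infty$. Thus almost everywhere $v_n\le\delta_n^4$ for large $n$. If a probability $p$ on the left of \eqref{eq:fine} exceeded $2\delta_n^{1+\omega/2}$, then \eqref{eq:frostman} would give $v_n\ge p(p-\delta_n^{1+\omega/2})>\delta_n^3$. This proves \eqref{eq:fine}.

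Remove from $J$ a set of small measure so that \eqref{eq:fine}, and \eqref{eq:frostman} for each $\eps=1/j$, hold uniformly on the remainder $\Lambda$. With constant factors they then hold for all $n\ge0$.

For \eqref{eq:R1}, take $m$ maximal with $\delta_m\ge r$. The event confines $(S_m,S_m')$ to a ball of radius $Cn\delta_m$. Given the first $m$ digits, it confines $\tilde S_{n-m}$ to an interval of radius $\delta_{n-m}$. So its probability is at most $Cn^2\delta_m^{1+\omega/2}\delta_{n-m}^{1-\eps}$.

For \eqref{eq:R2}, take $m$ maximal with $\delta_m^6\ge r$ and write $S_n=S_{n-m}+\delta_{n-m}\tilde S_m$. The event confines $S_{n-m}$ to an interval of radius $C\delta_{n-m}$, and then $\tilde S_m$ to one of radius $r\delta_m\le\delta_m^7$. So its probability is at most $C\delta_{n-m}^{1-\eps}\delta_m^{1+\omega/2}$.

In both cases $\delta_m^{\omega/2}\le Cr^\sigma$, and $\eps$ is arbitrary.
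\end{proof}

\subsection{Cancellation: Proof of Theorem~\ref{thm:core}}\label{sec:core}

We use Bourgain's projection theorem \cite{Bou} in the form due to Shmerkin \cite[Theorem~1.7]{Sh23}, specialized to linear maps of the plane.

\begin{theorem-non}[Bourgain, Shmerkin]
For every $\xi>0$ there is $\zeta>0$ such that the following holds for every $B>0$ and all sufficiently small $\delta\in2^{-\bN}$. Let $X\subset[0,1]^2$ be a union of dyadic squares of side $\delta$, with $|X\cap Q|\le\delta^\xi|X|$ for every disc $Q$ of radius $|X|^{1/2}$. Let $\varrho\in\sP([-B,B])$ satisfy $\varrho([b-r,b+r])\le\delta^{-\zeta}r^\xi$ for all $b$ and all $r\in[\delta,1]$. Then for all $b$ outside a set of $\varrho$-measure at most $\delta^\zeta$, and all $X'\subset X$ with $|X'|\ge\delta^\zeta|X|$, the set $\{y-ub:(y,u)\in X'\}$ meets at least $\delta^{-1-\zeta}|X|^{1/2}$ dyadic intervals of length $\delta$.
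\end{theorem-non}

\begin{proposition}\label{prop:incidence}
Let $c,\sigma'\in(0,1)$, and let $\beta>0$ be sufficiently small in terms of $c$ and $\sigma'$. The following holds for every $B>0$ and all sufficiently small $\delta$. Let $F$ be a union of at most $\delta^{c-1-\beta}$ intervals of length $\delta$, at most $\delta^{c-1+\sigma'}$ of which meet any interval of length $\delta^c$. Let $\Theta$ be a measure on $\bR\times[-B,B]$ with $\Theta(\bR\times[b-r,b+r])\le\delta^{-\beta}r^{\sigma'}$ for all $b$ and all $r\in[\delta,1]$. Then
\[
\big|\big\{(y,u)\in[0,1]^2:\ \Theta\{(a,b):y-a-ub\in F\}\ge\delta^\beta\big\}\big|\le\delta^{2c+\beta}.
\]
\end{proposition}

\begin{proof}
Let $\zeta$ correspond to $\xi=\sigma'/2$, and let $\beta<\min\{\sigma'/8,\zeta/3,1-c\}$. Suppose the bound fails. Take dyadic squares of one side length in $(\delta/2,\delta]$ that meet the set in question, and whose union $X$ satisfies $\delta^{2c+\beta}\le|X|\le2\delta^{2c+\beta}$. The total mass of $\Theta$ lies between $\delta^\beta$ and $C\delta^{-\beta}$. Choose $(a,b)$ at random according to the normalized measure.

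Let $X_{a,b}$ be the union of the squares of $X$ that contain a point with $y-a-ub\in F$. Each square lies in $X_{a,b}$ with probability at least $\delta^{3\beta}$. The set $X_{a,b}$ is contained in parallel strips of width $C\delta$, one for each interval of $F$. A disc $Q$ of radius $|X|^{1/2}\le\delta^c$ meets at most $C\delta^{c-1+\sigma'}$ of them, so $|X_{a,b}\cap Q|\le C\delta^{2c+\sigma'}$. Taking expectations gives $|X\cap Q|\le C\delta^{\sigma'-4\beta}|X|$. Hence the projection theorem applies to $X$ and the law of $b$.

With probability at least $\frac12\delta^{3\beta}$ we have $|X_{a,b}|\ge\frac12\delta^{3\beta}|X|$. So this occurs for some $(a,b)$ where $b$ is not exceptional. The projection of $X_{a,b}$ then meets at least $C^{-1}\delta^{c-1-\zeta+\beta/2}$ dyadic intervals. It meets at most $C\delta^{c-1-\beta}$ of them, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
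By Proposition~\ref{prop:regular} it suffices to treat a regular set $\Lambda$. Below, $\eps>0$ is as small as we like. Write $d\nu_k=\chi_k\,d\nu$ with $0\le\chi_k\le1$, and $\chi=\prod_{k<n}\chi_k(W_k)$. Then $g_n(\gamma,x)=\bE[\chi\,\psi_{\delta_n}(x-S_n)]$, which vanishes for $|x|>C$. By \eqref{eq:R2} with $r=1$,
\begin{equation}\label{eq:apriori}
|g_n|\le C\delta_n^{-\eps},\qquad|\partial_xg_n|+|\partial_\gamma g_n|\le C\delta_n^{-1-\eps}
\end{equation}
whenever $|\gamma-\gamma_0|\le\delta_n(\gamma_0)$ for some $\gamma_0\in\Lambda$.

We shrink the set on which $g_n$ is not small until it is empty. For $c>0$ let $\mathsf A(c)$ be the following statement. There is $\kappa>0$, depending only on $c$ and $\omega$, such that for all $M,J,\nu$, all regular $\Lambda$, all large $n$ and all $\nu_0,\dots,\nu_{n-1}\le\nu$,
\begin{equation}\label{eq:A}
\big|\{x:|g_n(\gamma,x)|>\delta_n^\kappa\}\big|\le\delta_n^c
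\end{equation}
for all $\gamma\in\Lambda$ outside a set of measure at most $\bar\delta_n^\kappa$. The statement remains true when $c$ or $\kappa$ is decreased.

\emph{Step 1: $\mathsf A(\sigma/20)$ holds.} Let $\Psi(v)=\int\psi(x)\psi(x+v)\,dx$ and $D=S_n-\tilde S_n$. Then $\Psi$ is supported in $[-2,2]$ and has integral zero, and
\[
\delta_n\|g_n(\gamma,\cdot)\|_2^2=\bE\big[\chi\tilde\chi\,\Psi(D/\delta_n)\big].
\]
Let $\gamma_0\in\Lambda$, $\delta=\delta_n(\gamma_0)$, $\ell=\delta^{3/4}$ and $\gamma=\gamma_0+\ell v$ with $|v|\le2$. Put $D_0=D(\gamma_0)/\delta$ and $D_1=\ell D'(\gamma_0)/\delta$. The values $\Psi(D(\gamma)/\delta_n(\gamma))$ and $\Psi(D_0+vD_1)$ both vanish unless $|D(\gamma_0)|\le C\ell$, and then they differ by $O(n\ell^2/\delta)$. By \eqref{eq:R2} this event has probability at most $C\ell\delta^{-\eps}$. So replacing the first value by the second changes the expectation by $O(n\delta^{5/4-\eps})$.

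Since $\Psi$ has a compactly supported primitive, integration by parts gives
\[
\Big|\int_{-2}^2(2-|v|)\,\Psi(D_0+vD_1)\,dv\Big|\le C(1+|D_1|)^{-2}\,1\{|D_0|\le2+2|D_1|\}.
\]
By \eqref{eq:R1} and \eqref{eq:R2}, for $j\ge0$,
\[
\bP[|D_0|\le2^{j+2},\ |D_1|\le2^j]\le C2^j\delta^{1-\eps}(2^j\delta^{1/4})^\sigma.
\]
Multiply by $4^{-j}$ and sum over $j$, using $\sigma<1$. It follows that $\|g_n(\gamma,\cdot)\|_2^2$ has mean at most $C\delta^{\sigma/4-\eps}$ on the window of radius $\ell$. By \eqref{eq:window}, $\int_\Lambda\delta_n^{-\sigma/5}\|g_n\|_2^2\,d\gamma\le1$ for large $n$. Thus $\|g_n\|_2^2\le\delta_n^{\sigma/10}$ outside a set of measure at most $\bar\delta_n^{\sigma/10}$. Chebyshev's inequality gives $\mathsf A(\sigma/20)$ with $\kappa=\sigma/40$.

\emph{Step 2: splitting the sum.} Assume $\mathsf A(c')$ with exponent $\kappa$. For large $N$ let $n=\lfloor N/2\rfloor$ and $k=N-n$. Let $\tilde g$ be the function $g_n$ formed from $\nu_k,\dots,\nu_{N-1}$. Conditioning on the first $k$ digits gives
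\begin{equation}\label{eq:split}
|g_N(\gamma,x)|\le\delta_k^{-1}\,\bE|\tilde g(\gamma,Y)|,\qquad Y=\frac{x-S_k(\gamma)}{\delta_k(\gamma)}.
\end{equation}
Let $\Lambda'\subset\Lambda$ be the set where $\tilde g$ satisfies \eqref{eq:A} with $c'$, so that $|\Lambda\setminus\Lambda'|\le\bar\delta_n^\kappa$. Fix $\gamma_0\in\Lambda'$ and put $\delta=\delta_k(\gamma_0)$. Let $V$ be the window of radius $\delta^{1+2\kappa}$ around $\gamma_0$. On $V$, $\delta_n$ is comparable to $\delta$ and $\delta_N$ to $\delta^2$. Define the bounded set
\[
E=\{y:|\tilde g(\gamma,y)|>\delta^{\kappa/2}\text{ for some }\gamma\in V\}.
\]
By \eqref{eq:apriori}, $|\tilde g(\gamma_0,\cdot)|>\delta_n(\gamma_0)^\kappa$ on the $\delta^{1+2\kappa}$-neighbourhood of $E$. This neighbourhood therefore has measure at most $C\delta^{c'}$, and
\begin{equation}\label{eq:cover}
E\text{ is covered by }C\delta^{c'-1-2\kappa}\text{ intervals of length }\delta.
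\end{equation}
From \eqref{eq:split}, \eqref{eq:R2} and \eqref{eq:apriori} we get, for $\gamma\in V\cap\Lambda$,
\begin{equation}\label{eq:basic}
|g_N(\gamma,x)|\le C\delta^{\kappa/2-\eps}+C\delta^{-1-\eps}\,\bP[Y\in E].
\end{equation}

\emph{Step 3: $\mathsf A(c)$ holds for every $c<1$.} Let $c$ be the supremum of the admissible values, and suppose $c<1$. By Step~1, $c>0$. Let $\sigma'=c\sigma/2$ and choose $\beta\le\min\{\sigma'/2,1-c\}$ as in Proposition~\ref{prop:incidence}. Apply Step~2 with $c'=c-\beta/2$ and $\kappa\le\beta/8$.

By \eqref{eq:cover}, the $\delta^{1-\kappa}$-neighbourhood of $E$ meets at most $\delta^{c-1-\beta}$ intervals of the grid $\delta\bZ$. Assign each of them to the cell of the grid $\delta^c\bZ$ that contains its left endpoint. Call a cell crowded if it receives more than $\frac13\delta^{c-1+\sigma'}$ intervals. There are at most $3\delta^{-\beta-\sigma'}$ crowded cells. Let $F^*$ be the union of the intervals assigned to crowded cells, and $F$ the union of the others. Then $F$ satisfies the hypothesis of Proposition~\ref{prop:incidence}. For $\gamma\in V\cap\Lambda$, \eqref{eq:R2} gives
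\begin{equation}\label{eq:crowded}
\bP\big[\operatorname{dist}(Y,F^*)\le\delta^{1-\kappa}\big]\le C\delta^{-\beta-\sigma'}\delta^{1-\eps}\delta^{c\sigma}\le C\delta^{1+\beta-\eps}.
\end{equation}

Fix $x_0\in\delta\bZ$. Write $x=x_0+\delta y$ and $\gamma=\gamma_0+\delta(u-\frac12)$ with $(y,u)\in[0,1]^2$, and put
\[
b=S_k'(\gamma_0),\qquad a=\frac{S_k(\gamma_0)-x_0}{\delta}-\frac b2.
\]
If $Y\in E$, then $Y$ is bounded, and Taylor's formula gives $|Y-(y-a-ub)|\le Ck\delta\le\delta^{1-\kappa}$. So $y-a-ub\in F\cup F^*$, and $|a|\le C_1$ for a constant $C_1$.

Let $\Theta$ be $\delta^{-1}$ times the law of $(a,b)$, restricted to $\{|a|\le C_1\}$. By \eqref{eq:R1} at $\gamma_0$, it satisfies the hypothesis of Proposition~\ref{prop:incidence}. For $\gamma\in V\cap\Lambda$, \eqref{eq:basic} and \eqref{eq:crowded} yield
\[
|g_N(\gamma,x)|\le C\delta^{\kappa/2-2\eps}+C\delta^{-\eps}\,\Theta\{(a,b):y-a-ub\in F\}.
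\]
By the proposition, the right side is at most $\delta^{\kappa/3}\le\delta_N^{\kappa/7}$ outside a set of $(y,u)$ of area $\delta^{2c+\beta}$.

Only $O(1/\delta)$ values of $x_0$ matter, and $dx\,d\gamma=\delta^2\,dy\,du$. Dividing by $|V|$, we see that the function
\[
\gamma\longmapsto1_\Lambda(\gamma)\,\delta_N^{-c-\beta/4}\,\big|\{x:|g_N(\gamma,x)|>\delta_N^{\kappa/7}\}\big|
\]
has mean at most $C\delta^{\beta/2-2\kappa}\le C\bar\delta_k^{\beta/4}$ on $V$. By \eqref{eq:window} and Markov's inequality, it exceeds $1$ on a subset of $\Lambda$ of measure at most $C\bar\delta_k^{\beta/4}+\bar\delta_n^\kappa\le\bar\delta_N^{\kappa/7}$. This is $\mathsf A(c+\beta/4)$, contradicting the choice of $c$.

\emph{Step 4: conclusion.} Apply Step~2 with $c'=1-\sigma/4$ and $\kappa\le\sigma/8$. By \eqref{eq:cover}, $E$ is covered by $C\delta^{-\sigma/2}$ intervals of length $\delta$. At $\gamma=\gamma_0$, \eqref{eq:R2} with $r=\delta$ gives $\bP[Y\in E]\le C\delta^{1+\sigma/2-\eps}$ for every $x$. By \eqref{eq:basic}, $\|g_N(\gamma_0,\cdot)\|_\infty\le\delta^{\kappa/3}$ for all $\gamma_0\in\Lambda'$. On $\Lambda\setminus\Lambda'$ we use \eqref{eq:apriori}. For small $\eps$ and large $N$,
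\[
\int_\Lambda\|g_N(\gamma,\cdot)\|_\infty\,d\gamma\le\bar\delta_k^{\kappa/3}+C\gamma_-^{-\eps MN}\bar\delta_n^\kappa\le\bar\delta_N^{\kappa/7}.
\]
The exponent $\kappa/7$ depends only on $\omega$.
\end{proof}

\subsection{Critical discount factors: Proof of Theorem~\ref{thm:main}}

We return to the Markov chain with general rewards. Call $J=[\gamma_-,\gamma_+]\subset(0,1)$ \emph{short} if its endpoints are rational and $\gamma_+^2\le\gamma_-<\gamma_+$. We write $\psi_r^{*L}$ for the $L$-fold convolution of $\psi_r$.

\begin{proposition}\label{prop:markov}
There is a null set $\cN$, depending only on $(\mu_{ij})$, with the following property. Let $J$ be short, $\gamma\in J\setminus\cN$, $\omega\in(0,1]$ rational and $L\ge1$ an integer. Let $(p_{ij})$ satisfy \eqref{eq:log}, and let $q\in(1,\infty]$ and $\eps>0$. Then there are $M$ and $C$ such that for all $i$, all positive multiples $N$ of $LM$ and $r=\gamma^N$,
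\begin{equation}\label{eq:star}
\|\eta_i*\psi_r^{*L}\|_q\le C\,r^{L\kappa(\omega)/(2q')-\eps}\,\max\big\{1,\ \gamma_q\gamma_-^{-(1+\omega)L}\big\}^{N/q'}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $J,\omega,L,M$, and put $\theta=\frac12\gamma_-^{(1+\omega)LM}$ and $\kappa=\kappa(\omega)$.

\emph{Step 1: pieces that do not depend on $(p_{ij})$.} Put two paths $(i_0,\dots,i_M)$ in the same \emph{class} if they have the same endpoints and use each transition equally often. There are at most $d^2(M+1)^{d^2}$ classes. The paths in a class $\sfc$ are equally likely under every transition matrix. So, given the class, the law $\lambda_\sfc$ of the $M$ rewards is the average of $\bigotimes_t\mu_{i_ti_{t+1}}$ over $\sfc$.

Split each $\lambda_\sfc$ into \emph{pieces} as follows. For each integer $l\ge0$, the atoms with mass in $(2^l\theta,2^{l+1}\theta]$ form a \emph{heavy} piece. The rest is split into a compactly supported piece and a \emph{far} piece of total mass at most $\theta$. Discard pieces of mass zero. The total number $T$ of pieces is bounded by a polynomial in $M$.

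For a piece $\sft$ let $m_\sft$ be its mass. Let $K_\sft=2^{l+1}$ if it is heavy, and $K_\sft=1$ otherwise. Let $\lambda_\sft$ be the piece itself, except that a far piece is replaced by the mass $m_\sft$ at the origin. Each $\lambda_\sft/K_\sft$ has compact support, total mass at most $1$ and atoms of mass at most $\theta$. Complete $\sum_\sft\lambda_\sft/(TK_\sft)$ to a probability measure $\nu$ by adding a multiple of the uniform law on $[0,1]^M$. The atoms of $\nu$ have mass at most $\theta$.

\emph{Step 2: the null set.} For $0\le j<L$, embed $\bR^M$ in $\bR^{LM}$ by $w(z)\mapsto z^{jM}w(z)$, and apply Theorem~\ref{thm:core} with block length $LM$ to the image of $\nu$. Each of the $T^n$ sequences of $n$ pieces defines, through the measures $\lambda_\sft/(TK_\sft)\le\nu$, a function $g^j_n$. Let $r=\gamma^{LMn}$. By Markov's inequality and the Borel--Cantelli lemma, for almost every $\gamma\in J$ and all large $n$,
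\begin{equation}\label{eq:allpatterns}
\|g_n^j(\gamma,\cdot)\|_\infty\le(2T)^n\gamma_+^{\kappa LMn}\le(2T)^nr^{\kappa/2}
\end{equation}
for all $j$ and all sequences. Let $\cN$ be the union of the exceptional sets over the countably many choices of $J,\omega,L,M$.

\emph{Step 3: summing over the pieces.} Now fix $(p_{ij})$ and $\gamma\in J\setminus\cN$. Let $p_\sft$ be the probability of the class to which $\sft$ belongs, for the chain started at the initial state of that class. Cut the first $N=LMn$ steps into $Ln$ blocks. Given their classes, the reward blocks and the return from time $N$ on are independent. The far pieces and this remaining return only translate the other terms.

Hence $\eta_i*\psi_r^{*L}$ is a sum of at most $T^{Ln}$ terms, one for each sequence $(\sft_k)_{k<Ln}$. Each term is a coefficient at most $\prod_kp_{\sft_k}$ times an average of translates of
\[
\Gamma=\Big(\prod_kTK_{\sft_k}\Big)\,g_n^0*\dots*g_n^{L-1},
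\]
where $g^j_n$ is formed from the pieces with $k\equiv j$ modulo $L$. The $g_n^j$ have uniformly bounded supports. By their definition and by \eqref{eq:allpatterns},
\[
\|\Gamma\|_1\le C\prod_km_{\sft_k},\qquad\|\Gamma\|_\infty\le Cr^{L\kappa/2}\prod_k2T^2K_{\sft_k}.
\]
An atom $w$ of a heavy piece $\sft$ with initial state $i_0$ satisfies $P_{i_0,M}(w)\ge p_\sft\lambda_\sft(\{w\})$ and $\lambda_\sft(\{w\})\ge K_\sft\theta/2$. Therefore $\|P_{i_0,M}\|_q\ge p_\sft m_\sft^{1/q}(K_\sft\theta/2)^{1/q'}$. So every piece, heavy or not, satisfies
\[
p_\sft m_\sft^{1/q}K_\sft^{1/q'}\le B_M:=\max\Big\{1,\ 2\theta^{-1/q'}\max_i\|P_{i,M}\|_q\Big\}.
\]
Using $\|\Gamma\|_q\le\|\Gamma\|_1^{1/q}\|\Gamma\|_\infty^{1/q'}$ we arrive at
\[
\|\eta_i*\psi_r^{*L}\|_q\le Cr^{L\kappa/(2q')}\,(2T^3B_M)^{N/M}.
\]
By \eqref{eq:critical}, $(2T^3B_M)^{1/M}\to\max\{1,\gamma_q\gamma_-^{-(1+\omega)L}\}^{1/q'}$ as $M\to\infty$. A large $M$ gives \eqref{eq:star}.
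\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cN$ be as in Proposition~\ref{prop:markov}. We first recall how \eqref{eq:star} yields regularity. Let $f_r=\eta_i*\phi_r^{*L}$, so that $f_r^{(L)}=r^{-L}\eta_i*\psi_r^{*L}$. Since $f_r*\phi_{r'}^{*L}=f_{r'}*\phi_r^{*L}$, we have for $r'\le r$
\[
\|f_r^{(j)}-f_{r'}^{(j)}\|_q\le Lr\big(\|f_r^{(j+1)}\|_q+\|f_{r'}^{(j+1)}\|_q\big).
\]
Suppose that $\|\eta_i*\psi_r^{*L}\|_q=O(r^\alpha)$ along a geometric sequence $r\to0$, where $\alpha<L$ is not an integer. Sum the last inequality along this sequence, for $j=L-1,\dots,0$ in turn. For integers $0\le j\le L$ this gives
\begin{equation}\label{eq:besov}
\|f_r^{(j)}\|_q=O(r^{\alpha-j})\ \text{ if }j>\alpha,\qquad f_r^{(j)}\text{ converges in }L^q\ \text{ if }j<\alpha.
\end{equation}

(i) Choose an integer $K$ with $\eta_j([-K,K])\ge1/2$ for all $j$. Given that the first $n$ rewards equal an atom $w$, the return lies within $K\gamma^n$ of $w(\gamma)$ with probability at least $1/2$. So $w$ contributes mass at least $P_{i,n}(w)/(4K+2)$ to some interval of the grid $\gamma^n\bZ$. For $q>1$ this gives
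\begin{equation}\label{eq:lower}
Z_q(\gamma^n)\ge C^{-1}\max_i\|P_{i,n}\|_q\ge C^{-1}\gamma_q^{n/q'}.
\end{equation}
If all $\eta_i$ have densities in $L^q$, then $Z_q(r)=O(r^{1/q'})$ by H\"older's inequality, and hence $\gamma\ge\gamma_q$.

Now let $q=1$ and $\gamma<\gamma_1$. Choose $h'$ with $h<h'<\log(1/\gamma)$. By \eqref{eq:entropy}, some $i$ satisfies $H_{i,n}\le nh$ for infinitely many $n$. For these $n$, Markov's inequality shows that the atoms with $P_{i,n}(w)\ge e^{-nh'}$ have total mass at least $1-h/h'$. There are at most $e^{nh'}$ of them. So $\eta_i$ gives mass at least $(1-h/h')/2$ to sets of measure at most $2K\gamma^ne^{nh'}\to0$, and it has no density.

(ii) By \eqref{eq:critical} we may assume $q>1$. Take $L=1$, and choose $\omega$ and a short $J\ni\gamma$ with $\gamma_-^{1+\omega}\ge\gamma_q$. By \eqref{eq:star}, the conclusion \eqref{eq:besov} holds for some $\alpha\in(0,1)$. So $f_r$ converges in $L^q$ to a density $f$ of $\eta_i$, with $\|f-f_r\|_q=O(r^\alpha)$ and $\|f_r'\|_q=O(r^{\alpha-1})$. For $q=\infty$, taking $r$ comparable to $|x-y|$ gives $|f(x)-f(y)|=O(|x-y|^\alpha)$.

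(iii) Let $\Delta=\min\{1,\log\gamma_q/\log\gamma\}$. Changing $r$ by a bounded factor changes $Z_q(r)$ by a bounded factor, so it suffices to consider geometric sequences. H\"older's inequality on $[-K,K]$ gives $Z_q(r)\ge C^{-1}r^{1/q'}$. With \eqref{eq:lower} this yields $Z_q(r)\ge C^{-1}r^{\Delta/q'}$.

For the converse let $\alpha<(\Delta-1)/q'$ be a non-integer. Take $L=1$, and take $\omega$, $\eps$ and $J\ni\gamma$ small. Then \eqref{eq:star} and \eqref{eq:besov} give $\|f_r\|_q=O(r^\alpha)$. Since $\phi$ is positive on $(-1,1)$,
\[
Z_q(r)\le Cr^{1/q'}\max_i\|\eta_i*\phi_r\|_q=O(r^{1/q'+\alpha}).
\]
Letting $\alpha$ increase to $(\Delta-1)/q'$ proves $\dim_q\eta=\Delta$.

(iv) Let $K_*=2\lceil4/\kappa(1)\rceil$ and $L=K_*k/2$. Take $\omega=1$, $q=\infty$ and a short $J\ni\gamma$ with $\gamma_-^{2L}\ge\gamma_\infty$. Then $L\kappa(1)/2\ge2k$, so \eqref{eq:besov} holds with $\alpha=k+\frac12$. Hence $f_r$ and its first $k$ derivatives converge uniformly.
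\end{proof}

\end{document}
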